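# THE PRICE OF LEGALITY IN SMOOTH PATHWISE STOCHASTIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pathwise control problem of Buckdahn and Ma the cost is conditioned on a Brownian motion $B$, whereas the controls must be "legal," that is, adapted to a second, independent Brownian motion. The value is an essential infimum, and there may be no minimizing sequence. We determine how close the best of $N$ legal controls, fixed in advance, can come to it. We assume smooth data with suitable bounds, a coefficient of $B$ that is periodic or constant outside a compact set, a Hamiltonian with a nondegenerate minimizer, and a spatially smooth solution of the stochastic HJB equation. The last assumption is verified for three classes of problems, one of which has controlled diffusion. The smallest possible loss is then $(\kappa+o(1))/\log N$ almost surely, with an explicit random constant $\kappa$. No sequence of legal controls does better with positive probability, and one sequence attains the constant for almost every path of $B$. The constant involves the sensitivity of the optimal action to $B$, the Lie brackets between the two noises, and the gap between Peng's second-order adjoint process and the Hessian of the value function. As a special case we obtain the sharp quadratic quantization constant of multidimensional diffusions with smooth bounded coefficients.

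**Key words.** pathwise stochastic control, essential infimum, Doss–Sussmann transformation, functional quantization, second-order adjoint process

**AMS subject classifications.** 93E20, 60H10, 60H15, 94A34

## 1. Introduction.

This paper concerns the pathwise control problem of Lions and Souganidis [17], in the form given to it by Buckdahn and Ma [2]. A simple version of their motivating example is the following. A stock driven by a Brownian motion $W$ has constant excess return $\mu$ and volatility $s(X_t)$. The factor $X$ is also moved by an independent Brownian motion $B$:

$$dX_t=b(X_t)dt+\sigma(X_t)dW_t+\theta(X_t)\circ dB_t. \tag{1.1}$$

An investor with logarithmic utility knows the whole path of $B$. If she keeps the fraction $\alpha_t$ of her wealth in the stock, she wishes to minimize

$$J(\alpha)=E\Big\{\int_0^T\big[\tfrac12 s(X_t)^2\alpha_t^2-\mu\alpha_t\big]dt\,\Big|\,\mathcal F_T^B\Big\}. \tag{1.2}$$

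She may use only *legal* strategies, those adapted to $W$. The question raised in [2] is how she can profit from her knowledge under this restriction.

For general controlled dynamics, Buckdahn and Ma proved that $V=\operatorname{essinf}_\alpha J(\alpha)$, taken over legal controls, equals the value available to controls that depend on all of $B$. They showed that it solves a stochastic HJB equation. They also gave an example in which no sequence of legal controls has costs converging to $V$.

What the investor can do is to draw up a list $\alpha^1,\dots,\alpha^N$ of legal strategies and pick one after seeing $B$. Equivalently, a legal trader receives a tip of $\log_2N$ bits. The resulting loss is $\min_{i\le N}J(\alpha^i)-V$. We ask how small this loss can be, and how the list should be made.

Theorem 3.1 answers both questions for smooth problems, meaning those that satisfy (H1)–(H3) below. The control may enter the drift and the coefficient of $W$, and no convexity in the state is assumed. The optimal loss is

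$$\frac{\kappa+o(1)}{\log N},\qquad \kappa=\frac1{\pi^2}\Big(\int_0^T\operatorname{tr}\Sigma_t^{1/2}\,dt\Big)^2, \tag{1.3}$$

almost surely. The matrix $\Sigma_t$ is computed from the HJB equation and one linear backward SDE. A single sequence is asymptotically optimal for almost all paths at once, and it can take the place of the missing minimizing sequence.

The matrix $\Sigma$ has two parts. The first measures the immediate response of the optimal action to $B$. The second exists only because there are two noises. When their vector fields do not commute, a rapidly oscillating error in the trader's picture of $B$ combines with $W$ to produce a lasting error in her picture of the state. The tip cannot simply report that error, because it depends on $W$.

Two complements locate the result. Under the same hypotheses, controls that may watch $B$ in real time have a loss smaller than every power of $1/\log N$ (Theorem 7.2). Thus (1.3) is the cost of not observing $B$; the inability to foresee it costs far less. For merely Lipschitz data and a compact control set, with $\theta$ as before, the best general order is $(\log N)^{-1/2}$ (Proposition 7.3). We do not obtain an exact constant for problems with active control constraints or a nonsmooth value function.

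Later work on pathwise control has used rough paths to establish dynamic programming, duality and stability; see Diehl, Friz and Gassiat [5], Allan and Cohen [1], and Friz, Lê and Zhang [7]. Minimizing sequences exist in [7] because the path is frozen first. To our knowledge, the number of controls needed to serve all paths has not been studied.

The closest results belong to functional quantization, which is the case of an uncontrolled state, no $W$, and running cost $|u-x|^2$. Luschgy and Pagès [18] found the sharp constant for Gaussian processes, and Dereich [4] found it for scalar diffusions. Orders of convergence for more general processes are in [19] and in He and Yuan [9]. In finite dimensions, locally quadratic distortions were treated by Li, Chaddha and Gray [14].

Our method owes to Dereich the idea of spending a negligible part of the message on slowly varying information. We combine it with controlled expansions in the sense of Gubinelli [8]. This splits path space into $N^{o(1)}$ cells, on each of which the problem is affine in $B$ up to a negligible error. No martingale argument in $B$ is then needed, which matters because the optimal control anticipates. The role of the brackets recalls the obstruction of Clark and Cameron [3] in the numerical solution of SDEs.

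Section 2 sets up the problem, and section 3 defines $\Sigma$ and states the theorem. Section 4 treats Gaussian coding, section 5 the linearization, and section 6 the two inequalities of the theorem. Section 7 contains consequences and complements. Sufficient conditions for (H3) are proved in the appendix.

## 2. Problem formulation and preliminaries.

Let $W$ and $B$ be independent Brownian motions of dimensions $d$ and $m$, realized on a product space. We write $\omega$ for a path of $B$ and $E^W$ for expectation over $W$ with $\omega$ fixed. The corresponding $L^p$ norm is $\|\cdot\|_p$.

The *legal controls* form the Hilbert space $\mathcal A$ of $\mathbb R^r$-valued, $\mathbf F^W$-progressive processes with $E^W\int_0^T|\alpha_t|^2dt<\infty$. The symbol $\|\cdot\|$ denotes the norm of $\mathcal A$ or of $L^2=L^2([0,T];\mathbb R^m)$. For a fixed initial point, the state, cost and value are

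$$dX_t=b(X_t,\alpha_t)dt+\sum_{l=1}^d\sigma_l(X_t,\alpha_t)dW_t^l+\sum_{j=1}^m\theta_j(X_t)\circ dB_t^j, \tag{2.1}$$

$$J(\alpha)=E\Big\{H(X_T)+\int_0^T\ell(X_t,\alpha_t)dt\,\Big|\,\mathcal F_T^B\Big\},\qquad V=\operatorname*{essinf}_{\alpha\in\mathcal A}J(\alpha). \tag{2.2}$$

For $x,p\in\mathbb R^n$ and a symmetric matrix $q$, put

$$\mathcal H(x,p,q,u)=b(x,u)\cdot p+\tfrac12\operatorname{tr}[\sigma\sigma^T(x,u)q]+\ell(x,u).$$

We assume the following.

**(H1)** All data are smooth. The functions $\sigma,\theta,H,b(\cdot,0)$ and all derivatives of $b,\sigma,\theta,H$ are bounded. Each derivative of $\ell$ is bounded when $u$ stays in a bounded set, and $c|u|^2-C\le\ell\le C(1+|u|^2)$ with $c>0$. The function $\theta$ is periodic with respect to a full lattice, or constant outside a compact set.

**(H2)** There is a function $\mathsf u(x,p,q)$ such that, for all $u$,

$$\mathcal H(x,p,q,u)-\mathcal H(x,p,q,\mathsf u)\ge c|u-\mathsf u|^2,$$

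where $c>0$ depends only on a bound for $|p|+|q|$.

By coercivity and the implicit function theorem, $\mathsf u$ is smooth. It is bounded, with all derivatives, when $(p,q)$ stays bounded.

Let $\eta_t$ be the flow of $d\eta=\theta(\eta)\circ dB$. By the condition on $\theta$, almost surely $\eta_t-\mathrm{id}$, its spatial derivatives and $(D\eta_t)^{-1}$ are bounded on $[0,T]\times\mathbb R^n$. As in [2, Lemma 3.2], the Itô–Ventzell formula gives $X_t=\eta_t(Y_t)$, where

$$dY_t=\tilde b(t,Y_t,\alpha_t)dt+\sum_l\tilde\sigma_l(t,Y_t,\alpha_t)dW_t^l,\qquad Y_0=X_0, \tag{2.3}$$

$$\tilde\sigma_l=(D\eta_t)^{-1}\sigma_l(\eta_t,u),\qquad \tilde b=(D\eta_t)^{-1}\Big[b(\eta_t,u)-\tfrac12\sum_lD^2\eta_t(\tilde\sigma_l,\tilde\sigma_l)\Big].$$

Solving (2.3) with $\omega$ frozen defines a version $J(\alpha,\omega)$ of the cost, for all $\alpha$ at once. The transformed HJB equation is

$$\partial_tv+F(t,y,Dv,D^2v)=0,\qquad v(T,\cdot)=H\circ\eta_T, \tag{2.4}$$

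with $F(t,y,p,q)=\min_u\{\tilde b\cdot p+\frac12\operatorname{tr}[\tilde\sigma\tilde\sigma^Tq]+\ell(\eta_t(y),u)\}$.

**(H3)** For almost every $\omega$, (2.4) has a classical solution which, with all its spatial derivatives, is bounded and continuous on $[0,T]\times\mathbb R^n$.

**Proposition 2.1.** *Assume* (H1) *and* (H2). *Then* (H3) *holds in each of the following cases:*

(a) *$\sigma\sigma^T\ge cI$ for some $c>0$, and $b$ and $D_x\ell$ are bounded;*

(b) *$\sigma\sigma^T\ge cI$ for some $c>0$, and $\sigma$ does not depend on $u$;*

(c) *neither $b$ nor $\sigma$ depends on $u$.*

The proof is in the appendix. An example of (a) with controlled diffusion is $n=d=r=1$, $b=b(x)$, $\sigma^2=2+\tanh u$, and $\ell=u^2/2+f(x)$.

Let $(p,q)$ be the gradient and Hessian of $v(t,\eta_t^{-1}(\cdot))$ at $x=\eta_t(y)$. With these arguments, define

$$a(t,y)=\mathsf u(x,p,q),\qquad K(t,y)=\mathcal H_{uu}(x,p,q,a),\qquad G(t,y,u)=\mathcal H(x,p,q,u)-\mathcal H(x,p,q,a).$$

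The expression minimized in (2.4) equals $\mathcal H(x,p,q,u)$. Itô's formula therefore gives

$$L(\alpha,\omega):=J(\alpha,\omega)-v(0,X_0)=E^W\int_0^TG(t,Y_t,\alpha_t)\,dt. \tag{2.5}$$

In particular $V\ge v(0,X_0)$. Equality will follow from Lemma 6.1.

We shall often use the following estimate. Let $\tau\le T$ be a stopping time, and let $dU=\mu\,dt+\nu\,dW$, $U_0=0$. If $|\mu|+|\nu|\le\lambda|U|+g$ on $[0,\tau]$ and $\int_0^\tau\lambda^2dt\le C$, then

$$\Big\|\sup_{t\le\tau}|U_t|\Big\|_p\le C_p\Big\|\Big(\int_0^\tau g^2dt\Big)^{1/2}\Big\|_p,\qquad p\ge2. \tag{2.6}$$

To see this, split $[0,\tau]$ into boundedly many stochastic intervals on which $\int\lambda^2$ is small, and apply the Burkholder–Davis–Gundy inequality on each.

*Remark 2.2.* Finite lists $\mathcal M_R$, $R=1,2,\dots$, with $\log|\mathcal M_R|\le R+o(R)$ can be written one after another. The first $N$ terms of the resulting sequence contain $\mathcal M_R$ for some $R\sim\log N$.

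Countably many sequences can also be merged, by placing term $i$ of sequence $j$ at position $2^{j-1}(2i-1)$. For each fixed $j$, this changes $\log N$ by a bounded amount.

## 3. The constant and the main result.

Consider the jet

$$\mathsf j_t(y)=\big(\eta_t,D\eta_t,D^2\eta_t,Dv(t,\cdot),D^2v(t,\cdot)\big)(y)$$

and, on the space of such jets, the vector fields

$$\Theta_j(x,A_1,A_2,v_1,v_2)=\big(\theta_j,\ D\theta_jA_1,\ D^2\theta_j(A_1,A_1)+D\theta_jA_2,\ 0,\ 0\big).$$

For almost every $\omega$ there is $M<\infty$ such that, for all $s,t,y$,

$$|\omega_t-\omega_s|\le M|t-s|^{4/9},\qquad |\mathsf j_t-\mathsf j_s-\Theta(\mathsf j_s)(\omega_t-\omega_s)|\le M|t-s|^{8/9}. \tag{3.1}$$

For the first three components this is the first-order expansion of a rough differential equation [6, Chapters 8 and 9]. It is uniform in $y$, since the vector fields and their derivatives are bounded on the range of the solutions. The last two components are Lipschitz in time by (2.4) and (H3).

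Each of $f=\tilde b,\tilde\sigma_l,a,K$ is a smooth function of $(\mathsf j_t(y),u)$. Let $f_j^\sharp$ be its derivative along $\Theta_j$, and write $f^\sharp e=\sum_jf_j^\sharp e^j$ for $e\in\mathbb R^m$. Direct differentiation gives

$$a_j^\sharp=\mathsf u_x\theta_j-\mathsf u_p(D\theta_j^Tp)-\mathsf u_q\big(qD\theta_j+D\theta_j^Tq+p\cdot D^2\theta_j\big), \tag{3.2}$$

$$\tilde\sigma_{l,j}^\sharp=(D\eta_t)^{-1}[\theta_j,\sigma_l],\qquad [\theta_j,\sigma_l]=D_x\sigma_l\,\theta_j-D\theta_j\,\sigma_l. \tag{3.3}$$

Fix $\omega$. Let $\bar Y$ solve (2.3) with the optimal control $\bar\alpha_t=a(t,\bar Y_t)$. In the rest of this section all coefficients are evaluated at $(t,\bar Y_t,\bar\alpha_t)$. Write $K_t=K(t,\bar Y_t)$, $A=D_y\tilde b$ and $C_l=D_y\tilde\sigma_l$, the derivatives being taken with $u$ fixed. Let $(\Pi,Z)$ solve the linear backward SDE

$$-d\Pi=\Big[A^T\Pi+\Pi A+\sum_l\big(C_l^T\Pi C_l+C_l^TZ_l+Z_lC_l\big)+Da^TK\,Da\Big]dt-\sum_lZ_l\,dW^l,\qquad \Pi_T=0. \tag{3.4}$$

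Its coefficients are bounded, so $Z$ is square integrable. If $\Phi_{t,s}$ is the fundamental solution of $d\Phi=A\Phi\,ds+\sum_lC_l\Phi\,dW^l$, then

$$z^T\Pi_tz=E^W\Big\{\int_t^T|K_s^{1/2}Da\,\Phi_{t,s}z|^2ds\,\Big|\,\mathcal F_t^W\Big\}. \tag{3.5}$$

Thus $\Pi$ is bounded and nonnegative definite. Define

$$\Sigma_t=E^W\Big\{(a^\sharp)^TK_t\,a^\sharp+\sum_l(\tilde\sigma_l^\sharp)^T\Pi_t\,\tilde\sigma_l^\sharp\Big\}. \tag{3.6}$$

This is a continuous function of $t$ with values in the nonnegative definite $m\times m$ matrices.

**Theorem 3.1.** *Assume* (H1)–(H3), *and let $\kappa=\pi^{-2}\big(\int_0^T\operatorname{tr}\Sigma_t^{1/2}dt\big)^2$.*

(i) *Every sequence $\{\alpha^i\}\subset\mathcal A$ satisfies*

$$\liminf_{N\to\infty}\ \log N\,\Big(\min_{i\le N}J(\alpha^i)-V\Big)\ge\kappa\qquad\text{a.s.}$$

(ii) *There is a sequence $\{\alpha^i\}\subset\mathcal A$ such that*

$$\lim_{N\to\infty}\ \log N\,\Big(\min_{i\le N}J(\alpha^i)-V\Big)=\kappa\qquad\text{a.s.}$$

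*Remark 3.2.* (i) Differentiating (2.4) twice shows that $\Pi_t+D^2v(t,\bar Y_t)$ is Peng's second-order adjoint process [20] for the transformed problem, with terminal value $D^2(H\circ\eta_T)(\bar Y_T)$. The inequality $\Pi\ge0$ is the known comparison of that process with the Hessian of the value function [22, Chapter 5]. This identification is not used below.

(ii) The second term of (3.6) can act alone. Take $dX^1=dB$, $dX^2=\sin X^1\,dW$, $H=0$ and $\ell=\frac12(u-\sin x_2)^2$. Then $a^\sharp=0$, whereas $\Sigma_t=\cos^2(X_t^1)\,E^W\int_t^T\cos^2(X_s^2)\,ds$. Hence $\kappa>0$.

(iii) If $\theta$ is constant and $\sigma,\mathsf u$ do not depend on $x$, then $\kappa=0$. In that case the theorem gives only a loss $o(1/\log N)$.

The next lemma explains the formula for $\Sigma$. For a deterministic $e\in L^2$, let

$$d\xi=(A\xi+\tilde b^\sharp e)dt+\sum_l(C_l\xi+\tilde\sigma_l^\sharp e)dW^l,\qquad \xi_0=0, \tag{3.7}$$

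and put

$$\mathcal De=a^\sharp e+Da\,\xi,\qquad \mathcal Te=K^{1/2}\mathcal De.$$

By (2.6), these are bounded operators from $L^2$ to $\mathcal A$. Moreover,

$$\big\|\sup_t|(\mathcal De)_t|\big\|_p\le C_p\sup_t|e_t|. \tag{3.8}$$

**Lemma 3.3.** *Assume* (H1)–(H3). *For almost every $\omega$ there is a compact operator $\mathcal K$ on $L^2$ such that*

$$\|\mathcal Te\|^2=\int_0^Te_t^T\Sigma_te_t\,dt+\langle\mathcal Ke,e\rangle.$$

*Proof.* Apply Itô's formula to $\xi^T\Pi\xi$, which vanishes at times $0$ and $T$. This gives

$$E^W\!\int_0^T|K^{1/2}Da\,\xi|^2dt=E^W\!\int_0^T\Big[\sum_l(\tilde\sigma_l^\sharp e)^T\Pi\,\tilde\sigma_l^\sharp e+2\xi^T\Big(\Pi\tilde b^\sharp+\sum_l(C_l^T\Pi+Z_l)\tilde\sigma_l^\sharp\Big)e\Big]dt.$$

Expanding $\|\mathcal Te\|^2$, we obtain the identity with $(\mathcal Ke)_t=2E^W[\mathsf M_t^T\xi_t]$, where

$$\mathsf M=Da^TKa^\sharp+\Pi\tilde b^\sharp+\sum_l(C_l^T\Pi+Z_l)\tilde\sigma_l^\sharp.$$

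Now $|(\mathcal Ke)_t|\le C\|\mathsf M_t\|_2\|e\|$ and $\int_0^T\|\mathsf M_t\|_2^2dt<\infty$. Hence $\mathcal K$ is Hilbert–Schmidt. ∎

## 4. Coding a weighted Brownian motion.

Let $S$ be a deterministic step function on $[0,T]$ whose values are positive definite $m\times m$ matrices. Put

$$\kappa(S)=\pi^{-2}\Big(\int_0^T\operatorname{tr}S_t\,dt\Big)^2.$$

We need an almost sure form of the Gaussian quantization theorem [18]. The proof uses Shannon's random coding argument and a pointwise converse of the kind found in [11].

**Lemma 4.1.** *Let $\beta>0$, and consider deterministic finite sets $\mathcal C_R\subset L^2$ with $\log|\mathcal C_R|\le\beta R+o(R)$.*

(i) *For any such sets, $\liminf_R R\operatorname{dist}(SB,\mathcal C_R)^2\ge2\kappa(S)/\beta$ a.s.*

(ii) *For every $c>2\kappa(S)/\beta$, the sets can be chosen so that $\limsup_R R\operatorname{dist}(SB,\mathcal C_R)^2\le c$ a.s.*

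*Proof.* Up to finite rank, the operator $g\mapsto S\int_0^\cdot g$ is a direct sum of scalar Volterra operators. An interval $I$ of constancy and an eigenvalue $s$ of $S$ on $I$ contribute the singular values $s|I|/(\pi(i-\frac12))$. Adding the counting functions shows that the decreasing covariance eigenvalues of $SB$ satisfy $\lambda_i\sim\kappa(S)/i^2$.

Write the coordinates of $SB$ in an eigenbasis as $\sqrt{\lambda_i}g_i$. Stirling's formula, the strong law and summation by parts give, almost surely,

$$\tfrac12\sum_{i\le k}\log\frac{\lambda_i}{\lambda_k}\sim k,\qquad \sum_{i\le k}g_i^2\sim k,\qquad \sum_{i>k}\lambda_ig_i^2\sim k\lambda_k\sim\frac{\kappa(S)}k. \tag{4.1}$$

(i) Let $k=\lfloor\beta R\rfloor$ and

$$I_k=\tfrac12\sum_{i\le k}\Big(\log\frac{\lambda_i}{\lambda_k}+g_i^2\Big)+\frac1{2\lambda_k}\sum_{i>k}\lambda_ig_i^2.$$

Then $I_k\sim2k$. For every $w\in L^2$,

$$E\exp\big(I_k-\|SB-w\|^2/(2\lambda_k)\big)\le1.$$

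Indeed, a coordinate $i\le k$ contributes the factor $1$, and a coordinate $i>k$ contributes $\exp\big(w_i^2(\lambda_i-\lambda_k)/(2\lambda_k^2)\big)\le1$. By Markov's inequality and the Borel–Cantelli lemma, eventually

$$\frac{\operatorname{dist}(SB,\mathcal C_R)^2}{2\lambda_k}\ge I_k-\log|\mathcal C_R|-2\log R\ge k-o(k).$$

This proves (i).

(ii) Let $\zeta$ be the vector of the first $k$ coordinates. Realize it as $\hat\zeta+\sqrt{\lambda_k}\,g'$, where $\hat\zeta$ is Gaussian with independent coordinates of variances $\lambda_i-\lambda_k$, and $g'$ is an independent standard Gaussian vector. The law of $(\zeta,\hat\zeta)$ has density $e^{I'}$ with respect to the product of its marginals, where

$$I'=\tfrac12\sum_{i\le k}\big(\log(\lambda_i/\lambda_k)+g_i^2-g_i'^2\big).$$

Fix $\varepsilon>0$. The event $\{I'\le(1+\varepsilon)k,\ |g'|^2\le(1+\varepsilon)k\}$ fails with exponentially small probability. Its conditional probability given $\zeta$ is therefore at least $\frac12$, outside an exponentially unlikely set of $\zeta$. For such a $\zeta$, an independent copy of $\hat\zeta$ lies within squared distance $(1+\varepsilon)k\lambda_k$ with probability at least $\frac12e^{-(1+\varepsilon)k}$.

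Draw $\lceil e^{(1+2\varepsilon)k}\rceil$ independent copies. The probability that none is this close is exponentially small, and the same is then true for some fixed outcome of the draw. By Borel–Cantelli and (4.1), the squared distance from $SB$ to these sets is eventually at most $(2+2\varepsilon)\kappa(S)/k$. Take $k=\lfloor\beta R/(1+2\varepsilon)\rfloor$ with $\varepsilon$ small. ∎

## 5. Linearization on cells of paths.

Throughout sections 5 and 6 we assume (H1)–(H3). For a large integer $R$, put

$$\rho=R^{-1/3}.$$

We seek losses of order $1/R=\rho^3$, so an error $O(\rho^{7/4})$ in the square root of the loss is negligible.

Divide $[0,T]$ into $\lceil R^{3/4}\rceil$ equal intervals with endpoints $t_k$. Let $P_R$ be the orthogonal projection of $L^2$ onto the functions that are constant on each interval.

Fix a rational $\varepsilon>0$, an integer $M$, and a step function $S$ as in section 4, with rational entries and jumps at rational multiples of $T$. The *class* $\Omega(\varepsilon,S,M)$ consists of the paths satisfying (3.1) and the following conditions:

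- $\eta_t-\mathrm{id}$ and $v(t,\cdot)$ have $C^{4n+2}$ norms at most $M$, and $|(D\eta_t)^{-1}|\le M$, for all $t$;
- $\Sigma_t+\varepsilon^2I\le S_t^2\le\Sigma_t+2\varepsilon^2I$ for all $t$;
- $\|\mathcal K(I-P_R)\|\le\varepsilon^2$ for all $R\ge M$.

For each $\varepsilon$, these countably many classes cover almost every path. This is because $\Sigma$ is continuous, $\mathcal K$ is compact, and $P_R\to I$ strongly. On a class, Lemma 3.3 gives

$$\|\mathcal Te\|^2\le\|Se\|^2\le\|\mathcal Te\|^2+4\varepsilon^2\|e\|^2\qquad\text{if }P_Re=0,\ R\ge M. \tag{5.1}$$

Monotonicity of the matrix square root gives

$$\sqrt\kappa\le\sqrt{\kappa(S)}\le\sqrt\kappa+mT\varepsilon. \tag{5.2}$$

We now fix a class. Constants $C$ may depend on it, but not on $R$ or on the paths chosen in it.

**Lemma 5.1.** *The class can be partitioned into $e^{o(R)}$ cells with the following property. If $\omega^0,\omega$ belong to one cell and $e=\omega-\omega^0$, then*

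$$\sup_t|e_t|\le C\rho,\qquad \|P_Re\|\le C\rho^2, \tag{5.3}$$

*and, for $f=\tilde b,\tilde\sigma_l,a,K$,*

$$|f-f^0-f^{0\sharp}e_t|(t,y,u)\le C\rho^2(1+|u|)(1+|y|)^{16n}. \tag{5.4}$$

*Here the superscript $0$ refers to $\omega^0$, and the factor $1+|u|$ is omitted for $a$ and $K$.*

*Proof.* Let $\mathbb B=\{|y|\le R^{1/(24n)}\}$. We require the following data to agree within $\rho^2$ on a cell: the values $\omega_{t_k}$, the averages of $\omega$ over the intervals, and the functions $\eta_{t_k},v(t_k,\cdot)$ in $C^2(\mathbb B)$.

By the Kolmogorov–Tikhomirov estimate [10], a bounded subset of $C^{4n+2}$ on a unit cube can be covered by $\exp(Cs^{-1/4})$ sets of $C^2$ diameter $s$. The logarithm of the number of cells is therefore at most

$$CR^{3/4}R^{1/24}\rho^{-1/2}=CR^{23/24}.$$

The mesh raised to the power $4/9$ is $O(\rho)$, so (5.3) follows from (3.1). For $t\in[t_k,t_{k+1}]$ and $y\in\mathbb B$, subtracting the two expansions in (3.1) gives

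$$\mathsf j_t-\mathsf j_t^0=\Theta(\mathsf j_{t_k}^0)(e_t-e_{t_k})+O(\rho^2)=\Theta(\mathsf j_t^0)e_t+O(\rho^2).$$

Taylor's formula yields (5.4) on $\mathbb B$. Outside $\mathbb B$ the estimate is trivial, since $\rho^2|y|^{16n}\ge1$ there. ∎

We next run one legal control in two environments from the same cell. From now on $\bar Y,\bar\alpha,K_t,\mathcal D,\mathcal T$ are those of the reference path $\omega^0$. For $\alpha\in\mathcal A$, let $Y^0$ and $Y$ solve (2.3) for $\omega^0$ and $\omega$. The deviations from the two optimal feedbacks are

$$\gamma_t^0=\alpha_t-a^0(t,Y_t^0),\qquad \gamma_t=\alpha_t-a(t,Y_t).$$

Set

$$\tau=\inf\Big\{t:\int_0^t|\gamma_s^0|^2ds>T\Big\}\wedge T,\qquad \Lambda=\Big(\int_0^\tau|\gamma_t^0|^2dt\Big)^{1/2}\le\sqrt T.$$

The coefficients are Lipschitz in $u$, and $a^0$ is bounded and Lipschitz. Hence (2.6) gives

$$\|\bar\Delta\|_p\le C_p\|\Lambda\|_p,\qquad\text{where }\bar\Delta=\sup_{t\le\tau}|Y_t^0-\bar Y_t|. \tag{5.5}$$

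**Lemma 5.2.** *Suppose that $\|\gamma^0\|\le c_1\rho$. Then, with $e=\omega-\omega^0$ and constants that also depend on $c_1$,*

$$\big\|\mathbf 1_{[0,\tau]}(\gamma-\gamma^0+\mathcal De)\big\|\le C\rho^{7/4}. \tag{5.6}$$

*Moreover, there is a random variable $\Xi\ge0$ with $\|\Xi\|_8\le C\rho$ and the following property. Put $\chi_t=\Xi+|\gamma_t^0|+|Y_t^0-\bar Y_t|$. Whenever $t\le\tau$ and $|\gamma_t^0|\le1$,*

$$|\gamma_t|\le C\min(1,\chi_t),\qquad \big|2G(t,Y_t,\alpha_t)-|K_t^{1/2}\gamma_t|^2\big|\le C|\gamma_t|^2\chi_t. \tag{5.7}$$

*Proof.* Let $\lambda_t=1+|\alpha_t|$. Then $\int_0^\tau\lambda^2dt\le C$. Since $|\tilde b|\le C\lambda$ and $\tilde\sigma$ is bounded, every $L^p$ norm of

$$\hat\rho=\rho\sup_{t\le\tau}(1+|Y_t|)^{16n}$$

is $O(\rho)$.

Let $\Delta=Y-Y^0$. By (5.3) and (5.4), its drift and diffusion coefficients are bounded by $C\lambda(|\Delta|+\hat\rho)$ on $[0,\tau]$. Thus (2.6) shows that $\Xi=\hat\rho+\sup_{t\le\tau}|\Delta_t|$ satisfies $\|\Xi\|_8\le C\rho$.

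For $f=\tilde b,\tilde\sigma_l,a$, write

$$f(t,Y,\alpha)-f^0(t,Y^0,\alpha)=D_yf^0(t,\bar Y,\bar\alpha)\Delta+f^{0\sharp}(t,\bar Y,\bar\alpha)e+r^f.$$

To estimate $r^f$, first use (5.4) and Taylor's formula at $(Y^0,\alpha)$. The error is at most $C\lambda\Xi^2$. Then move the arguments of the first derivatives to $(\bar Y,\bar\alpha)$. These derivatives are globally Lipschitz in $u$, and $|\alpha-\bar\alpha|\le|\gamma^0|+C\bar\Delta$. Consequently

$$|r_t^f|\le C\,\Xi\,\big(\lambda_t\Xi+\bar\Delta+|\gamma_t^0|\big),\qquad t\le\tau.$$

Since $\Lambda$ is bounded, $\|\Lambda\|_{8/3}\le C\|\Lambda\|_2^{3/4}\le C\rho^{3/4}$. Hölder's inequality and (5.5) now give

$$\Big\|\Big(\int_0^\tau|r^f|^2dt\Big)^{1/2}\Big\|_2\le C\|\Xi\|_8\,\|\Xi+\bar\Delta+\Lambda\|_{8/3}\le C\rho^{7/4}.$$

Comparing the equation for $\Delta$ with (3.7), we obtain $\|\sup_{t\le\tau}|\Delta_t-\xi_t|\|_2\le C\rho^{7/4}$. Because $\gamma^0-\gamma=a(t,Y)-a^0(t,Y^0)$, the expansion for $f=a$ proves (5.6).

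Finally, $|\gamma-\gamma^0|\le C\min(1,\Xi)$ and $|K(t,Y_t)-K_t|\le C\chi_t$ on $[0,\tau]$. For bounded $\gamma_t$ we also have

$$2G(t,Y_t,\alpha_t)=\gamma_t^TK(t,Y_t)\gamma_t+O(|\gamma_t|^3).$$

These three estimates prove (5.7). ∎

## 6. The two inequalities.

We prove Theorem 3.1 in two lemmas. The first constructs the controls.

**Lemma 6.1.** *There is a sequence $\{\alpha^i\}\subset\mathcal A$ such that*

$$\limsup_{N\to\infty}\ \log N\,\min_{i\le N}L(\alpha^i,\omega)\le\kappa(\omega)\qquad\text{a.s.}$$

*In particular, $V=v(0,X_0)$ a.s.*

*Proof.* Fix a class. By Lemma 4.1(ii), choose sets $\mathcal C_R$ with $\log|\mathcal C_R|\le R+o(R)$ and

$$\limsup_R R\operatorname{dist}(SB,\mathcal C_R)^2\le2(1+\varepsilon)\kappa(S)\qquad\text{a.s.}$$

We construct one control for each cell $Q$ and each $w\in\mathcal C_R$.

Choose $\omega^0\in Q$. Let $h$ be the projection of $S^{-1}w$ onto the closed convex hull of $Q$, for the Hilbert norm $\|S\cdot\|$. By convexity and (5.3), every $\omega\in Q$ satisfies

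$$\|S(h-\omega)\|\le\|w-S\omega\|,\qquad |h-\omega|\le C\rho\ \text{ a.e.},\qquad \|P_R(h-\omega)\|\le C\rho^2. \tag{6.1}$$

Let $\gamma^0$ equal $\mathcal D(h-\omega^0)$ where this process has norm at most $1$, and zero elsewhere. By (3.8), the truncation changes it by $O(\rho^2)$ in $\mathcal A$. Solve (2.3) for the path $\omega^0$ with the control

$$\alpha_t=a^0(t,Y_t^0)+\gamma_t^0. \tag{6.2}$$

Since $\omega^0$ and $h$ are fixed functions, $\alpha$ is a legal control.

Now run $\alpha$ in an environment $\omega\in Q$. Here $\tau=T$, and (5.6) gives

$$\|\gamma-\mathcal D(h-\omega)\|\le C\rho^{7/4}.$$

By (3.8) and (5.5), $E^W\int_0^T\chi_t^4dt\le C\rho^4$. Thus (2.5), (5.7) and the Cauchy–Schwarz inequality give

$$2L(\alpha,\omega)\le\|K^{1/2}\gamma\|^2+C\rho^2\|\gamma\|.$$

Recall that $K\ge cI$. Applying (5.1) to $(I-P_R)(h-\omega)$ and using (6.1), we conclude that

$$\sqrt{2L(\alpha,\omega)}\le\|\mathcal T(h-\omega)\|+C\rho^{7/4}\le\|w-S\omega\|+C\rho^{7/4}.$$

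The controls (6.2) form a list $\mathcal M_R$ with $\log|\mathcal M_R|\le R+o(R)$. For almost every path in the class,

$$\limsup_R R\min_{\alpha\in\mathcal M_R}L(\alpha,\omega)\le(1+\varepsilon)\kappa(S).$$

Turn these lists into a sequence, and merge the sequences of all classes, as in Remark 2.2. The assertion follows from (5.2) on letting $\varepsilon\downarrow0$. ∎

For the converse, we show that a good list of controls would give a good code for $SB$.

**Lemma 6.2.** *Every sequence $\{\alpha^i\}\subset\mathcal A$ satisfies*

$$\liminf_{N\to\infty}\ \log N\,\min_{i\le N}L(\alpha^i,\omega)\ge\kappa(\omega)\qquad\text{a.s.}$$

*Proof.* By monotonicity it suffices to take $N=\lfloor e^R\rfloor$. Fix a class. For a cell $Q$ and $i\le N$, let

$$Q_i=\{\omega\in Q:L(\alpha^i,\omega)\le\kappa(S)/R\}.$$

If $Q_i$ is nonempty, choose the reference path $\omega^0$ in it, and take $\alpha=\alpha^i$ in section 5.

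*Step 1.* We claim that there is $z\in\mathcal A$ such that

$$\|z-\mathcal T(\omega-\omega^0)\|\le\sqrt{2L(\alpha^i,\omega)}+C\rho^{7/4}\qquad\text{for all }\omega\in Q_i. \tag{6.3}$$

By (H2) and (2.5), $\|\gamma^0\|^2\le C\rho^3$. Hence $P(\tau<T)\le C\rho^3$. Together with (5.5), this shows that the complement of

$$\mathcal O=\{t\le\tau,\ |\gamma_t^0|+|Y_t^0-\bar Y_t|\le\rho^{1/2}\}$$

has $dt\otimes dP$ measure at most $C\rho^2$. Set $z=\mathbf 1_{\mathcal O}K^{1/2}\gamma^0$. Neither $\mathcal O$ nor $z$ depends on $\omega$.

Let $\omega\in Q_i$ and $e=\omega-\omega^0$. By (3.8) and Hölder's inequality,

$$\|\mathbf 1_{\mathcal O^c}\mathcal Te\|\le C\rho(\rho^2)^{3/8}=C\rho^{7/4}.$$

So (5.6) implies

$$\|z-\mathcal Te\|\le\|\mathbf 1_{\mathcal O}K^{1/2}\gamma\|+C\rho^{7/4}.$$

On $\mathcal O\cap\{\Xi\le\rho^{1/2}\}$, (5.7) gives $|K^{1/2}\gamma|^2\le(2+C\rho^{1/2})G$. On the rest of $\mathcal O$ the process $\gamma$ is bounded, and $P(\Xi>\rho^{1/2})\le C\rho^4$. Since $L(\alpha^i,\omega)\le C\rho^3$, it follows that

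$$\|\mathbf 1_{\mathcal O}K^{1/2}\gamma\|^2\le2L(\alpha^i,\omega)+C\rho^{7/2}.$$

This proves (6.3).

*Step 2.* By (5.1), the map $(\mathcal Te,2\varepsilon e)\mapsto Se$, defined for $e\in\ker P_R$, is a linear contraction. Extend it to a linear contraction $\Psi:\mathcal A\oplus L^2\to L^2$.

To allow for degenerate $\Sigma$, we also use a small auxiliary code. By Lemma 4.1(ii), choose sets $\mathcal C_R'$ with $\log|\mathcal C_R'|\le\varepsilon R+o(R)$ and

$$\limsup_R R\operatorname{dist}(B,\mathcal C_R')^2\le3\kappa(I)/\varepsilon\qquad\text{a.s.}$$

For every nonempty $Q_i$ and every $h\in\mathcal C_R'$, form the point

$$w=S\omega^0+\Psi\big(z,2\varepsilon(h-\omega^0)\big).$$

These points make up a deterministic set $\mathcal W_R$ with $\log|\mathcal W_R|\le(1+\varepsilon)R+o(R)$. If $\omega\in Q_i$ and $e=\omega-\omega^0$, then $\|P_Re\|\le C\rho^2$, and therefore

$$\|S\omega-w\|\le\big(\|\mathcal Te-z\|^2+4\varepsilon^2\|\omega-h\|^2\big)^{1/2}+C\rho^2.$$

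Write $L_R=\min_{i\le N}L(\alpha^i,\omega)$. Take $i$ attaining this minimum and $h$ nearest to $\omega$. For almost every path in the class, either $RL_R>\kappa(S)$, or (6.3) applies and yields

$$R\operatorname{dist}(S\omega,\mathcal W_R)^2\le2RL_R+12\varepsilon\kappa(I)+o(1).$$

Lemma 4.1(i), with $\beta=1+\varepsilon$, now gives

$$\liminf_R RL_R\ge\frac{\kappa(S)}{1+\varepsilon}-6\varepsilon\kappa(I).$$

There are countably many classes. Use (5.2) and let $\varepsilon\downarrow0$. ∎

Lemmas 6.1 and 6.2 together prove Theorem 3.1.

## 7. Consequences and complements.

**7.1. The investor.** In (1.1)–(1.2), assume (H1) and that $s$ is bounded away from zero. Then case (c) of Proposition 2.1 applies, with $\mathsf u=\mu/s^2$ and $K=s^2$. Let $\lambda=\mu/s$ be the market price of risk, so that $K(\mathsf u')^2=4(\lambda')^2$. Formulas (3.5) and (3.6) become

$$\Sigma_t=4E^W\Big\{(\theta\lambda')^2(X_t)+(\theta\sigma'-\sigma\theta')^2(X_t)\int_t^T\lambda'(X_r)^2\Big(\frac{\partial X_r}{\partial X_t}\Big)^2dr\Big\},$$

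where $\partial X_r/\partial X_t$ is the derivative of the flow of (1.1). With this $\Sigma$, (1.3) is the utility that the investor gives up by choosing among $N$ legal portfolios.

**7.2. Quantization of diffusions.** For scalar diffusions the next formula is contained in [4]. We know of no earlier proof for a general matrix $\theta$.

**Corollary 7.1.** *Let $dX=b(X)dt+\theta(X)\circ dB$ in $\mathbb R^n$, with a fixed initial point and with $b,\theta$ bounded together with all derivatives. Then*

$$\lim_{N\to\infty}\log N\inf_{h^1,\dots,h^N}E\min_{i\le N}\int_0^T|X_t-h_t^i|^2dt=\frac2{\pi^2}E\Big(\int_0^T\operatorname{tr}\big[\theta^T\theta(X_t)\big]^{1/2}dt\Big)^2,$$

*where the infimum is over deterministic square integrable functions.*

*Proof.* Cut off $\theta$ outside a large ball. Let $\varphi$ be smooth, compactly supported, and equal to the identity on that ball. Apply Theorem 3.1 with $\sigma=0$, $H=0$ and $\ell=|u-\varphi(x)|^2$. Then $V=0$, and $\Sigma_t=2\theta^T\theta(X_t)$ on the event that $X$ stays in the ball. Replacing a control by its mean does not increase its cost.

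Merging the sequences for increasing balls, we obtain both almost sure assertions of Theorem 3.1 for $X$ itself. The lower bound in mean follows from Fatou's lemma, applied after concatenating nearly optimal lists of sizes $\lceil e^R\rceil$.

For the upper bound, the increments of $X$ are $O(|t-s|^{1/2})$ in every $L^p$. By [19] there are therefore lists of $N$ functions for which the fourth moment of the $L^2$ distance to $X$ is $O((\log N)^{-2})$. Adjoining them to our lists doubles $N$ and gives uniform integrability. ∎

**7.3. Controls that watch $B$.**

**Theorem 7.2.** *Assume* (H1)–(H3). *There is a sequence of bounded, $\mathbf F^W\vee\mathbf F^B$-progressive controls such that, almost surely,*

$$\min_{i\le N}J(\alpha^i)-V=o\big((\log N)^{-k}\big)\qquad\text{for every }k.$$

*Proof.* Fix $k$ and $M$, and put $k'=k(n+2)+4$. Consider the paths for which $\eta_t-\mathrm{id}$ and $v(t,\cdot)$ have $C^{k'}$ norms at most $M$, and $|(D\eta_t)^{-1}|\le M$.

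Divide $[0,T]$ into $R$ equal intervals $[t_i,t_{i+1})$, and let $\mathbb B=\{|y|\le R^{1/n}\}$. By [10], the ball of radius $M$ in $C_b^{k'}$ has a subset of at most $\exp(CR^2)$ points that is $R^{-k}$-dense in the norm of $C^{2k+2}(\mathbb B)$. For each choice of elements $\varphi_0,\dots,\varphi_{R-1}$ of this subset, define on $[t_i,t_{i+1})$

$$v_t^{(0)}=\varphi_i,\qquad v_t^{(j+1)}=\varphi_i-\int_{t_i}^tF\big(s,\cdot,Dv_s^{(j)},D^2v_s^{(j)}\big)ds.$$

These fields are adapted to $B$.

Use $v^{(k)}$ instead of $v$ in the definition of $a$. Project the result onto a fixed ball containing the values of $a$ for the paths considered. This is a bounded feedback, Lipschitz in $y$, and it defines an adapted control. There are at most $\exp(CR^3)$ such controls.

If each $\varphi_i$ approximates $v(t_i,\cdot)$, induction gives

$$\|v_t^{(j)}-v(t,\cdot)\|_{C^{2k+2-2j}(\mathbb B)}\le CR^{-j},\qquad j\le k.$$

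The feedback thus differs from $a$ by $O(R^{-k})$ on $\mathbb B$. The state leaves $\mathbb B$ with probability smaller than every power of $1/R$. Identity (2.5) remains valid for adapted controls, and gives a loss $O(R^{-2k})$. Concatenate these lists over $R$, and merge over $k$ and $M$. ∎

**7.4. Lipschitz data.**

**Proposition 7.3.** *Let the controls take values in a compact metric space. Let $b,\sigma,\ell,H$ be bounded, continuous, and Lipschitz in $x$ uniformly in $u$, and let $\theta$ be as in* (H1). *Then some sequence of legal controls satisfies*

$$\min_{i\le N}J(\alpha^i)-V=O\big((\log N)^{-1/2}\big)\qquad\text{a.s.}$$

*This order cannot be improved in general.*

*Proof.* Form classes and cells as in section 5, keeping only the conditions on $\omega$ and $\eta$. Subdivide the cells according to the nearest point in a code from Lemma 4.1(ii), with $S=I$ and $\beta=1$. Discard paths farther than $CR^{-1/2}$ from the code. Almost every path is discarded only finitely often.

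For two paths in one of the new cells, $\|e\|\le CR^{-1/2}$. Their transformed coefficients and running costs differ by at most $C(|e_t|+\rho^2(1+|y|)^{16n})$. Their terminal costs differ by at most $C\rho^2(1+|y|)^{16n}$. By (2.6), their costs differ by $O(R^{-1/2})$, uniformly in $\alpha$. Choose an $R^{-1}$-optimal control for one path of each cell, and apply Remark 2.2.

For sharpness, take $X=B$ in dimension one, $u\in[-\frac12,\frac12]$, $H=0$ and $\ell=|x-u|\wedge1$. On the event $\{\sup_t|B_t|<\frac12\}$ we have $V=0$ and $J(\alpha)\ge\|B-E\alpha\|_{L^1}$. Anderson's inequality and the Brownian small-ball estimate [15] give

$$P(\|B-h\|_{L^1}\le s)\le e^{-c/s^2}$$

for small $s$, uniformly in $h$. A union bound and Borel–Cantelli show that, for any sequence, the loss on this event is eventually at least $c'(\log N)^{-1/2}$. ∎

## 8. Appendix (proof of Proposition 2.1).

Fix a path for which $t\mapsto\eta_t-\mathrm{id}$ is $\frac13$-Hölder in every $C_b^k$. By (H2), $F$ is smooth in $(y,p,q)$. For bounded $(p,q)$, its derivatives are bounded and Hölder continuous in $t$.

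In case (a), $F$ is uniformly elliptic, it is concave and Lipschitz in $(p,q)$, and $F(\cdot,\cdot,0,0)$ is bounded. Moreover,

$$|F(t,y,p,q)-F(t',y',p,q)|\le C(1+|p|+|q|)\big(|t-t'|^{1/3}+|y-y'|\big).$$

For such an operator and terminal data in $C_b^\infty$, the Evans–Krylov theory with Hölder coefficients gives a solution in $C_b^{1+\nu/2,\,2+\nu}([0,T]\times\mathbb R^n)$ for some $\nu>0$; see [21] and [16, Chapter XIV].

In case (b), the equation is semilinear and uniformly parabolic, with principal coefficients that are smooth in $y$. Its first-order part is bounded by $C(1+|p|^2)$, because $|\tilde b|\le C(1+|u|)$ and $\ell$ has quadratic growth. The existence theorem for the Cauchy problem with quadratic gradient growth [13, Chapter V, section 8] gives a solution in the same space.

In both cases, spatial difference quotients solve linear uniformly parabolic equations with Hölder coefficients. Repeated use of the Schauder estimates gives (H3).

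In case (c), the equation is linear, with source term $\min_u\ell(\eta_t(y),u)$. Its coefficients are continuous in $t$ and bounded with all spatial derivatives. The Feynman–Kac formula and the smoothness of stochastic flows [12] give (H3), without any ellipticity. ∎
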